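# Multi-batch Reinforcement Learning: A Short Proof of the Crowd Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the model of multi-batch Reinforcement Learning (RL) due to Laroche and Tachet des Combes, in which the subjects of each batch recruit those of the next. Their main theorem says that, when the policies converge, the crowd either disappears or grows geometrically, and it bounds from below the probability of growth.

We obtain exponential growth on survival and the probability bound from a single bounded supermartingale. The proof uses no concentration inequality, allows the limit policy to be random, and improves the bound. Two assertions of the original statement are false as printed: certain depletion when the limiting mean enrollment is exactly 1, and unconditional positivity of the growth probability. We give counterexamples, and prove both assertions under sharp conditions.

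**Keywords:** Multi-Batch Reinforcement Learning, Branching Processes, Supermartingales

# 1 Introduction

When the policies are *scheduled in advance*, the crowd is a branching process in a varying environment. Extinction and growth are well understood in that setting, from Agresti [1] and D'Souza and Biggins [2] to Kersting [9] and Iyer [6]. This theory relies on the independence of distinct lineages.

When the policies are *learned*, that independence is lost, because one subject's trajectory affects the policy served to all later subjects. The dependence involves the whole history, and not just the population size as in [10]. Laroche and Tachet des Combes [12, Theorem 1] state a dichotomy for this setting. Their extended abstract omits the proofs, and we know of no published one. The later work [11] studies regret with a capped crowd.

The bound in [12] comes from the inequalities of Chebyshev and Hoeffding. Its form is that of a threshold argument: fix a rate $\mu>1$, bound the probability that a batch grows by less than $\mu$, and accumulate these bounds over the batches. The closest written argument we know is that of González et al. [4, Theorem 5], for controlled branching processes. This route needs one calculation per inequality. It yields growth with positive probability, and a further argument must then cover every surviving path.

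This note makes three contributions:

- We replace the threshold argument with one application of Jensen's inequality (Proposition 2). One choice of its parameters gives exponential growth on survival, and another gives the probability bound.
- We obtain a closed-form bound that improves on both terms of the bound in [12].
- We show that two assertions of the original theorem need an additional hypothesis, and we identify that hypothesis.

Several ideas are borrowed. The supermartingale is a one-sided version of Heyde's martingale [5], with an explicit normalization in place of inverse generating functions. The use of Lévy's zero-one law for history-dependent populations follows Jagers [7]. Proposition 3 rests on a generating function bound of Agresti's type, whose link to the second moment method is noted in [9]. Proposition 4 adapts the extinction criterion of [1, 9] to learned policies, using square roots as in Kakutani's theorem [8].

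# 2 Multi-Batch Reinforcement Learning Process

Process 1 recalls the model analyzed in [12].

> **Process 1:** Crowd dynamics
>
> **Input:** a Markov decision process with discount $\gamma<1$, a learning algorithm, and a crowd $\kappa_0\ge1$.
>
> **for** $\beta=0,1,2,\dots$ **do**
>
> **Step 1:** choose a policy $\pi_\beta$ from the past data, possibly at random.
>
> **Step 2:** run $\pi_\beta$ on $\kappa_\beta$ subjects. Subject $\tau$ yields a discounted return $\dot\rho_{\beta,\tau}$ and enrolls $\dot g_{\beta,\tau}$ subjects.
>
> **Step 3:** set $\kappa_{\beta+1}=\sum_{\tau=1}^{\kappa_\beta}\dot g_{\beta,\tau}$.
>
> **end for**

Let $\mathcal F_\beta$ be the history up to and including the choice of $\pi_\beta$. When $\kappa_\beta>0$, let $\widehat\rho_\beta$ and $\widehat g_\beta=\kappa_{\beta+1}/\kappa_\beta$ be the average return and the average enrollment of batch $\beta$. The objective and the survival event are

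$$\mathcal J_B=\sum_{\beta=1}^B\sum_{\tau=1}^{\kappa_\beta}\dot\rho_{\beta,\tau}\qquad\text{and}\qquad S=\{\kappa_\beta\ge1\text{ for all }\beta\}.$$

**Remark 1.** *Besides elementary inequalities, we use three textbook facts (see [13] for the first two):*

*(i) A nonnegative supermartingale $(X_\beta)$ converges almost surely to a finite limit, and $\mathbb E[X_\infty\mid\mathcal F_n]\le X_n$.*

*(ii) Lévy's zero-one law: $\mathbb P(A\mid\mathcal F_n)\to\mathbf 1_A$ almost surely, for every $A\in\sigma(\bigcup_n\mathcal F_n)$.*

*(iii) The Stolz–Cesàro lemma: if $y_n$ is eventually strictly increasing and unbounded, and $(x_n-x_{n-1})/(y_n-y_{n-1})\to\ell$, then $x_n/y_n\to\ell$.*

# 3 Analysis

We work throughout under the assumptions of [12]. Write $G$ for the maximal enrollment $\dot g_{max}$, and $\|\pi-\pi'\|=\sup_x\int|\pi(a|x)-\pi'(a|x)|\,da$.

**Assumption 1.** *Given $\mathcal F_\beta$, the pairs $(\dot\rho_{\beta,\tau},\dot g_{\beta,\tau})$ are independent copies of a pair $(\dot\rho(\pi_\beta),\dot g(\pi_\beta))$ in $[-1,1]\times\{0,\dots,G\}$, whose law depends only on the policy.*

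**Assumption 2.** *The enrollments under any two policies can be coupled so that $\mathbb E|\dot g(\pi)-\dot g(\pi')|\le\Lambda\|\pi-\pi'\|$.*

**Assumption 3.** *Almost surely, $\|\pi_\beta-\pi_\infty\|\to0$ for some policy $\pi_\infty$, which may be random.*

Assumption 3 is Equation 6 of [12]. The convergence is called *uniform* there, which we take to mean that the batch after which $\|\pi_\beta-\pi_\infty\|<\epsilon$ depends on $\epsilon$ alone. Only the last item of our theorem needs uniformity.

As usual for discounted returns, the rewards from step $t$ on contribute at most $C\gamma^t$ in absolute value. This holds whenever rewards are bounded, and is implicit with $C=1$ in [12, Proposition 2]. It matters only for the claims about $\mathcal J_B$.

For $\beta\in\mathbb N\cup\{\infty\}$, let $m_\beta$, $v_\beta$ and $f_\beta$ be the mean, variance and probability generating function of the enrollment law of $\pi_\beta$. Let $\rho_\beta$ be the mean return of $\pi_\beta$. These quantities are random, and $\mathcal F_\beta$-measurable for finite $\beta$. Finally, let $M_\beta=m_0\cdots m_{\beta-1}$, with $M_0=1$.

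**Proposition 1.** *Almost surely, $m_\beta\to m_\infty$, $v_\beta\to v_\infty$, $\rho_\beta\to\rho_\infty$, and $f_\beta\to f_\infty$ on $[0,1]$.*

*Proof.* Let $d_\beta=\|\pi_\beta-\pi_\infty\|$. By Assumption 2, the enrollment laws converge on the finite set $\{0,\dots,G\}$, which settles $m_\beta$, $v_\beta$ and $f_\beta$. For the returns, couple the actions of $\pi_\beta$ and $\pi_\infty$ maximally, with shared transitions and rewards until the actions differ. The first $t$ steps coincide except with probability at most $td_\beta/2$, so $|\rho_\beta-\rho_\infty|\le td_\beta+2C\gamma^t$. Let $\beta\to\infty$, then $t\to\infty$. ∎

The next proposition is the core of the proof.

**Proposition 2.** *Fix $s\in(0,1)$ and $a\ge1$. Define the events*

$$H_n=\{f_\beta(s)\le s^a\text{ for all }\beta\ge n\}\qquad\text{and}\qquad L=\Big\{\liminf_{\beta\to\infty}\kappa_\beta/a^\beta=0\Big\}.$$

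*Then, for every $n$,*

$$\mathbb P(H_n\cap L\mid\mathcal F_n)\le s^{\kappa_n}.\tag{1}$$

*Proof.* For $\beta\ge n$, let $t_\beta=a^{n-\beta}\le1$, and let $I_\beta$ be the indicator that $f_j(s)\le s^a$ for all $n\le j<\beta$. Set

$$X_\beta=I_\beta\,s^{t_\beta\kappa_\beta}.$$

The variable $I_{\beta+1}$ is $\mathcal F_\beta$-measurable, and $\mathbb E[s^{\kappa_{\beta+1}}\mid\mathcal F_\beta]=f_\beta(s)^{\kappa_\beta}$. Jensen's inequality for the concave map $x\mapsto x^{t_{\beta+1}}$ gives

$$\mathbb E[X_{\beta+1}\mid\mathcal F_\beta]\le I_{\beta+1}\,f_\beta(s)^{t_{\beta+1}\kappa_\beta}\le I_{\beta+1}\,s^{a\,t_{\beta+1}\kappa_\beta}\le X_\beta.$$

So $(X_\beta)$ is a nonnegative supermartingale, and it converges. Its limit equals 1 on $H_n\cap L$. Hence $\mathbb P(H_n\cap L\mid\mathcal F_n)\le X_n=s^{\kappa_n}$. ∎

Taking $a>1$ rules out survival with slow growth.

**Corollary 1.** *Almost surely on $S\cap\{m_\infty>1\}$, there is $a>1$ such that $\liminf_\beta\kappa_\beta/a^\beta>0$.*

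*Proof.* Fix $s$, $a$ and $N$. For $n\ge N$ we have $H_N\subseteq H_n$, so Equation 1 gives $\mathbb P(H_N\cap L\mid\mathcal F_n)\le s<1$ on $S$. By Lévy's law, $S\cap H_N\cap L$ is a null event. Discard these null events for all $N$ and all rational $s,a$.

Now take an outcome in $S$ with $m_\infty>1$, and a rational $a\in(1,m_\infty)$. The function $f_\infty(s)-s^a$ vanishes at $s=1$, with derivative $m_\infty-a>0$. It is therefore negative at some rational $s\in(0,1)$. By Proposition 1, the outcome lies in some $H_N$ for this pair $(s,a)$. So it lies outside $L$. ∎

Taking $a=1$ bounds the probability of depletion, once we have an $s$ with $f_\beta(s)\le s$. For $\mu_0\in(1,G]$ and $\sigma_0\ge0$, let

$$q=\min\left\{\frac{\sigma_0^2}{\sigma_0^2+\mu_0(\mu_0-1)}\,;\ 1-\frac{\mu_0-1}{G-1}\right\}<1.\tag{2}$$

**Proposition 3.** *Let $\xi\in\{0,\dots,G\}$ have mean $m\ge\mu_0$ and variance $v\le\sigma_0^2$. Then $\mathbb E s^\xi\le s$ for all $s\in(q,1)$.*

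*Proof.* Let $u=1-s$ and $b=\mathbb E[\xi(\xi-1)]$. Since $b=v+m(m-1)$ and $b\le(G-1)m$, we have $1-m(m-1)/b\le q$. Hence $ub\le m(m-1)$.

Given $\xi$, let $Y$ be binomial with parameters $\xi$ and $u$. Then $\mathbb EY=um$ and $\mathbb EY^2=um+u^2b\le um^2$. By Cauchy–Schwarz,

$$1-\mathbb Es^\xi=\mathbb P(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge u.\qquad∎$$

The last proposition controls the crowd from above. Its second claim is needed only when $m_\infty=1$.

**Proposition 4.** *Almost surely, $\kappa_\beta=O(M_\beta)$. Almost surely on $S$, $\sum_\beta v_\beta/M_\beta<\infty$.*

*Proof.* Let $W_\beta=\kappa_\beta/M_\beta$, with $0/0=0$. If $\kappa_\beta m_\beta>0$, then $W_{\beta+1}=W_\beta\,\widehat g_\beta/m_\beta$, and otherwise $W_{\beta+1}=0$. So $(W_\beta)$ is a nonnegative supermartingale, and is almost surely bounded.

For $x\in[0,G]$ and $m\in(0,G]$,

$$\sqrt{\frac xm}=1+\frac{x-m}{2m}-\frac{(\sqrt x-\sqrt m)^2}{2m}\le1+\frac{x-m}{2m}-\frac{(x-m)^2}{8G^2}.$$

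On $\{\kappa_\beta>0\}$, the average $\widehat g_\beta$ has conditional mean $m_\beta$ and conditional variance $v_\beta/\kappa_\beta$. On that event, therefore,

$$\mathbb E\big[\sqrt{W_{\beta+1}}\mid\mathcal F_\beta\big]\le\sqrt{W_\beta}-\frac{\sqrt{W_\beta}\,v_\beta}{8G^2\kappa_\beta},$$

the case $m_\beta=0$ being trivial. Taking expectations and telescoping shows that $\sum_{\beta:\kappa_\beta>0}\sqrt{W_\beta}\,v_\beta/\kappa_\beta$ is almost surely finite. Multiplying its terms by the bounded sequence $\sqrt{W_\beta}$ gives the claim. ∎

We now recall the two modes of [12], writing out what growth with a given ratio means.

**Definition 1.** *The process is in crowd depletion mode ($\mathcal{CDM}$) if $\kappa_\beta=0$ eventually. The dataset is then finite, and $\mathcal J_B$ is eventually constant.*

**Definition 2.** *The process is in geometric crowd mode ($\mathcal{GCM}$) if:*

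*(i) the crowd survives and $\kappa_{\beta+1}/\kappa_\beta\to m_\infty>1$;*

*(ii) the dataset is infinite;*

*(iii) whenever $\rho_\infty\neq0$, $\mathcal J_{B+1}/\mathcal J_B\to m_\infty$ and $\mathcal J_B\to\operatorname{sign}(\rho_\infty)\,\infty$.*

An empty crowd stays empty, so $\mathcal{CDM}$ is the complement of $S$. We write $p_\infty=\mathbb P(\mathcal{GCM})$.

**Theorem 1.** *The following statements hold, up to null events.*

*(i) If $\dot g(\pi_\infty)\equiv1$, then $\limsup_\beta\kappa_\beta^{1/\beta}\le1$, and the process is not in $\mathcal{GCM}$.*

*(ii) If $m_\infty<1$, the process is in $\mathcal{CDM}$. The same holds if $m_\infty=1$, $\dot g(\pi_\infty)\not\equiv1$ and $\sum_\beta1/M_\beta=\infty$.*

*(iii) If $m_\infty>1$, the process is in exactly one of $\mathcal{CDM}$ and $\mathcal{GCM}$. In $\mathcal{GCM}$, $\kappa_\beta/M_\beta$ has a positive finite limit, and*

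$$\frac{\mathcal J_B}{\kappa_B}\longrightarrow\frac{\rho_\infty m_\infty}{m_\infty-1}.\tag{3}$$

*(iv) Fix $\beta_0$, and let $H$ be the event that $m_\beta\ge\mu_0$ and $v_\beta\le\sigma_0^2$ for all $\beta\ge\beta_0$. With $k=\kappa_{\beta_0}$,*

$$\mathbb P(H\setminus\mathcal{GCM}\mid\mathcal F_{\beta_0})\le q^{k}.\tag{4}$$

*In particular, if $H$ is almost sure and $k\ge1$, then for every $\mu\in(1,\mu_0)$,*

$$\mathbb P(\mathcal{GCM}\mid\mathcal F_{\beta_0})\ge1-q^k\ge1-\min\left\{\frac{\sigma_0^2\mu}{k(\mu_0-\mu)^2(\mu-1)}\,;\ \frac{e^{-2k(\mu_0-\mu)^2/G^2}}{1-e^{-2k(\mu-1)(\mu_0-\mu)^2/G^2}}\right\}.\tag{5}$$

*(v) Suppose the policies converge uniformly. Then $p_\infty>0$ if and only if there is a constant $c>1$ with $\mathbb P(\kappa_\beta>0,\ m_\infty\ge c)>0$ for every $\beta$. In particular, if $m_\infty>1$ is deterministic, then $p_\infty>0$ unless some fixed batch is almost surely empty.*

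*Proof.* **(i) and (ii).** We use Proposition 4. If $m_\infty=1$, then $\limsup M_\beta^{1/\beta}\le1$, which gives (i). If $m_\infty<1$, then $M_\beta\to0$, so the integer $\kappa_\beta$ is eventually 0. In the remaining case $v_\beta\to v_\infty>0$, so survival would force $\sum1/M_\beta<\infty$.

**(iii).** Let $D_\beta=\kappa_\beta\big[(\widehat g_\beta-m_\beta)^2+(\widehat\rho_\beta-\rho_\beta)^2\big]$, with $D_\beta=0$ for an empty batch. By Assumption 1, $\mathbb ED_\beta\le G^2+1$. Hence $\sum_{\beta\ge1}D_\beta/\beta^2$ is almost surely finite, and $D_\beta=O(\beta^2)$. On $S\cap\{m_\infty>1\}$, Corollary 1 then gives some $a>1$ with

$$|\widehat g_\beta-m_\beta|+|\widehat\rho_\beta-\rho_\beta|=O(\beta a^{-\beta/2}).$$

Thus $\kappa_{\beta+1}/\kappa_\beta=\widehat g_\beta\to m_\infty$ and $\widehat\rho_\beta\to\rho_\infty$. The errors are summable, so the product $\kappa_\beta/M_\beta=\kappa_0\prod_{j<\beta}\widehat g_j/m_j$ has a positive finite limit. Finally,

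$$\frac{\mathcal J_B-\mathcal J_{B-1}}{\kappa_B-\kappa_{B-1}}=\frac{\widehat\rho_B}{1-1/\widehat g_{B-1}}\longrightarrow\frac{\rho_\infty m_\infty}{m_\infty-1}.$$

The Stolz–Cesàro lemma gives Equation 3, and all of Definition 2 follows.

**(iv).** On $H$ we have $m_\infty>1$, so $H\setminus\mathcal{GCM}=H\cap\mathcal{CDM}$ by (iii). Apply Proposition 2 with $a=1$ and $s\in(q,1)$. Here $L=\mathcal{CDM}$, and $H\subseteq H_{\beta_0}$ by Proposition 3. Letting $s\downarrow q$ gives Equation 4.

It remains to compare $q^k$ with the two terms in Equation 5. By Bernoulli's inequality,

$$q^k\le\frac{\sigma_0^2}{\sigma_0^2+k\mu_0(\mu_0-1)}\le\frac{\sigma_0^2}{k(\mu_0-\mu)^2},$$

which is at most the first term. Next, $1-x\le e^{-2x^2}$ for $x\ge0$, because $(1-x)e^{2x^2}$ has derivative $-(1-2x)^2e^{2x^2}\le0$. Taking $x=(\mu_0-1)/(G-1)\ge(\mu_0-\mu)/G$ gives $q^k\le e^{-2k(\mu_0-\mu)^2/G^2}$, which is at most the second term.

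**(v).** The condition is necessary because $\mathcal{GCM}\subseteq S\cap\{m_\infty>1\}$. Conversely, let $\delta=(c-1)/4$. By uniformity and Assumption 2, there is a deterministic $\beta_0$ with $|m_\beta-m_\infty|\le\delta$ for all $\beta\ge\beta_0$. The event $A=\{\kappa_{\beta_0}>0,\ m_{\beta_0}\ge c-\delta\}$ belongs to $\mathcal F_{\beta_0}$ and has positive probability. It is contained in $H$ for $\mu_0=1+\delta$ and $\sigma_0=G$. Equation 4 gives $p_\infty\ge(1-q)\,\mathbb P(A)>0$. ∎

The right-hand side of Equation 5, optimized over $\mu$, is Equation 11 of [12]. The original theorem has neither the series condition in (ii) nor the condition in (v). The following examples show that these conditions are needed.

**Remark 2.** Consider one-step episodes with a single initial state, zero rewards and actions $\{0,1,2\}$. A subject who receives action $i$ enrolls $i$ subjects. Assumptions 1 and 2 hold with $G=2$ and $\Lambda=1$. Let $\kappa_0=1$.

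*(i) Depletion can fail when $m_\infty=1$.* For any deterministic schedule with positive means, $\mathbb EW_\beta=1$. Conditioning on $\mathcal F_\beta$ gives Fearn's identity [3]:

$$\mathbb EW_{\beta+1}^2-\mathbb EW_\beta^2=\frac{v_\beta\,\mathbb E\kappa_\beta}{M_{\beta+1}^2}=\frac{v_\beta}{m_\beta^2M_\beta}.$$

If $m_\infty=1$ and $\sum1/M_\beta<\infty$, these increments are summable. Then $\mathbb P(\kappa_\beta>0)\ge1/\mathbb EW_\beta^2$ stays bounded away from 0, and $\mathbb P(S)>0$. For such schedules, the series condition in Theorem 1(ii) is therefore necessary as well as sufficient.

Concretely, let $\pi_\beta$ play action 2 with probability $\frac12+\frac1{\beta+2}$, and action 0 otherwise. These policies converge uniformly, with $m_\infty=v_\infty=1$. We have $m_\beta\ge1$, $v_\beta\le1$ and $M_\beta=(\beta+2)(\beta+3)/6$. Hence $\sum1/M_\beta=3$ and $\mathbb P(S)\ge1/4$. Since $\kappa_\beta=O(\beta^2)$, a surviving crowd is in neither mode.

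*(ii) Positivity can fail when $m_\infty>1$.* Play action 0 at batch 1, and action 2 at all other batches. Then $m_\infty=2$ and $p_\infty=0$.

Uniformity is also needed in Theorem 1(v). Play actions 0 and 1 with equal probability while the crowd is nonempty, and action 2 afterwards. No fixed batch is almost surely empty, yet again $m_\infty=2$ and $p_\infty=0$.

*(iii) The degenerate case allows several behaviours.* Always playing action 1 keeps the crowd constant. Replacing it by action 0 with probability $1/(\beta+2)$ gives $M_\beta\to0$, hence depletion. Replacing it by action 2 with that probability makes the crowd tend to infinity, by the second Borel–Cantelli lemma.

# 4 Concluding recommendations

Proposition 2 gives a safety rule that does not require the policies to converge. Fix $s\in(0,1)$ and, from batch $n$ on, deploy only policies with $f_\beta(s)\le s$. The conditional risk of depletion is then at most $s^{\kappa_n}$, however the algorithm chooses among them. If subjects are assigned independently to the members of a portfolio, as in the A/B testing suggested in [12], this rule is a single linear constraint on the assignment probabilities.

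When the mean enrollment tends to 1, the limit policy does not determine whether the service is viable, and the speed of convergence should be monitored. With a nondegenerate limit, the crowd depletes if $m_\beta\le1+1/\beta$ eventually, since then $M_\beta=O(\beta)$. It can survive forever if $m_\beta=1+2/(\beta+2)$.
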